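# Sample-Size-Dependent Priors on Smooth Densities with Explicit, Rate-Adaptive Posteriors

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Ferguson [6] asked two things of a nonparametric prior.

(I) It should have large support.

(II) Its posterior should be simple enough to write down and use.

The Dirichlet process has both properties, but it selects discrete distributions. Ferguson showed that this spoils the Bayes test of goodness of fit, and he called for a continuous substitute. When a density is to be estimated, one would now add a third requirement.

(III) The prior should select smooth densities, and the posterior should converge at the best possible rate without knowledge of the true smoothness.

Known priors divide between (II) and (III). Pólya trees [15] and their mixtures over partitions [23] have explicit posteriors. Their densities have jumps, however, and their optimal rates are established for Hölder smoothness at most one [2], [3]. Higher smoothness is reached, up to logarithmic factors, by Dirichlet mixtures [16], [21], Gaussian process priors [22] and averages of shifted Pólya trees [19]. The priors of [7] and [9] remove the logarithm. The posteriors of this second group are high-dimensional integrals or sums that do not factor. For spline priors, Shen and Ghosal [20] give explicit sums, with a number of terms exponential in the sample size.

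This paper constructs priors that satisfy (I), (II) and (III) on the unit cube of any dimension, for positive Hölder densities of any smoothness. The priors depend on the sample size $n$, though not on the observations. A prior on smooth densities has to tie neighboring regions together, and we choose these ties so that the likelihood of $n$ observations cancels them exactly.

In outline, let $\chi_j$ be a smooth partition of unity, and let $g_j$ be independent random positive functions. Put

$$g=\prod_j g_j^{\chi_j},\qquad Z=\int g,\qquad f=g/Z,$$

and weight the joint law of the $g_j$ by $Z^n$. For our choice of the $g_j$, this weight is a penalty on disagreement between neighbors. Given a sample of size $n$ from $f$, the $g_j$ are independent again, and each has been updated by the observations in its own window.

Section 2 describes the law of one $g_j$, the exponential of a random polynomial. Section 3 defines the prior, with random window width and degree, and finds its support and posterior. Given the width and degree, the posterior is a product of log-concave laws whose dimension does not depend on $n$ or on the width. The posterior weights of the widths and degrees are products of the normalizing constants of these laws. For degree zero, everything reduces to Dirichlet distributions and gamma functions.

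The main theorem is in Section 4. If the true log density is Hölder of order $\beta$ on $[0,1]^d$, the posterior converges in Kullback–Leibler divergence at the minimax rate $n^{-2\beta/(2\beta+d)}$, with no logarithmic factor. When all degrees are allowed, this holds for every $\beta>0$, and no bound on the density need be known.

In Section 5, the priors for different $n$ are shown to arise from one proper prior on the intensity of a Poisson process. For Poisson sampling, therefore, the explicit posterior and the adaptive rate hold with a fixed prior. We do not obtain a fixed prior for samples of nonrandom size.

Section 6 gives applications. With finitely many degrees, the derivatives of the log density are also estimated adaptively. If moreover $\beta>d/2$, the low-order moments have the same limiting posterior as under a Dirichlet process. We also treat Ferguson's goodness-of-fit problem, and a two-sample problem in which a related prior yields the Hodges–Lehmann estimate.

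Several ingredients are borrowed. Priors designed to cancel a normalizing factor go back to Kiefer and Schwartz [14]. Our local updates are the local likelihoods of Loader [17] and Hjort and Jones [12]. The closest earlier proposal is that of Hjort [11], who combines these likelihoods with local priors one location at a time. Here the local updates together form the exact posterior of one global model. The decomposition (12) is of the kind used by Heskes [10] for logarithmic opinion pools, and our use of prior mass follows [8]. The permanental process [18] is another random intensity with an explicit marginal likelihood, expressed by permanents.

**2. The local distribution.** Fix an infinitely differentiable function $\omega$ on the line that is positive on $(-1,1)$, vanishes elsewhere, and satisfies $\sum_{i\in\mathbb Z}\omega(t-i)=1$. For $z\in\mathbb R^d$, write $\omega(z)=\prod_l\omega(z_l)$.

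A *window* is a measure $\lambda(dz)=\omega(z)\,dz$ on a box $V$ each of whose sides is $[-1,1]$, $[0,1]$ or $[-1,0]$. There are $3^d$ windows, each of mass at most one. An *inner cube* is a cube each of whose sides is $[\frac14,\frac34]$ or $[-\frac34,-\frac14]$. Let $\kappa>0$ be the minimum of $\omega$ on the inner cubes.

Fix a degree $q\ge0$ and put $D=D_q=\binom{q+d}{d}$. Let $P_\theta$ be the polynomial of degree at most $q$ with coefficient vector $\theta=(\theta_0,\theta')\in\mathbb R\times\mathbb R^{D-1}$, where $\theta_0$ is the constant term. On $[-1,1]^d$ we have $|P_\theta|\le\sqrt D\,|\theta|$. In this section, $c$ and $C$ are positive constants depending only on $d$, $\omega$ and $q$. Put

$$\nu(d\theta)=\exp\left(\tfrac12D\theta_0-\tfrac12|\theta'|^2\right)d\theta,\qquad S(\theta)=\int e^{P_\theta}\,d\lambda .\tag{1}$$

*For a finite measure $\alpha$ on $V$, possibly zero, the local distribution $\mathscr G(\alpha)$ is*

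$$J(\alpha)^{-1}\exp\left(\int P_\theta\,d\alpha-S(\theta)\right)\nu(d\theta),\tag{2}$$

*where $J(\alpha)$ is the normalizing constant.*

Its density is log-concave, and depends on $\alpha$ only through the moments of order at most $q$. It is a conjugate family of the type studied in [5]. Four properties are needed.

i°. *The constant $J(\alpha)$ is finite. Under $\mathscr G(\alpha)$, the variable $S(\theta)$ is independent of $\theta'$, and is gamma with shape $\alpha(V)+D/2$ and scale one.*

To see this, change variables from $\theta_0$ to $S=e^{\theta_0}S(0,\theta')$. The integrand splits into a gamma density and a function of $\theta'$. The latter is $e^{-|\theta'|^2/2}$ times a factor of at most exponential growth.

ii°. *Multiplying $\mathscr G(0)$ by $\exp\int P_\theta\,d\alpha$ gives $J(\alpha)/J(0)$ times $\mathscr G(\alpha)$.*

This is immediate from (2). The next property is the reason for the exponent $D/2$ in (1).

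iii°. *Let $\|\cdot\|$ be the $L^2$ norm on an inner cube. For every $\psi\in L^2$ and $\tau>0$,*

$$\int\exp\left(-\tau\|e^{P_\theta/2}-\psi\|^2\right)\nu(d\theta)\le C\tau^{-D/2}.$$

PROOF. Put $r=e^{\theta_0/2}$ and $y=(r,r\theta')$, so that $\nu(d\theta)=2e^{-|\theta'|^2/2}dy$. Take two points $\theta,\tilde\theta$ with $r\ge\tilde r$ and $|\theta'|,|\tilde\theta'|\le l$, where $l\ge1$. Write $v=\theta-\tilde\theta$ and $\delta=\min(1,|v|)$. Then

$$|y-\tilde y|\le(r-\tilde r)(1+l)+\tilde r|\theta'-\tilde\theta'|\le4lr\delta .$$

The inequality $|e^a-e^b|\ge\frac12e^a\min(1,|a-b|)$ gives, pointwise,

$$|e^{P_\theta/2}-e^{P_{\tilde\theta}/2}|\ge\tfrac12\,re^{-\sqrt D\,l/2}\,\frac{\delta|P_v|}{2\sqrt D\,|v|}.$$

Since $\|P_v\|\ge c|v|$, it follows that $\|e^{P_\theta/2}-e^{P_{\tilde\theta}/2}\|\ge e^{-Cl}|y-\tilde y|$.

Thus the set where $\|e^{P_\theta/2}-\psi\|\le\eta$ and $l-1\le|\theta'|\le l$ has diameter at most $2\eta e^{Cl}$ in the coordinate $y$. Its $\nu$-measure is at most $2e^{-(l-1)^2/2}(2\eta e^{Cl})^D$. Summing over $l=1,2,\dots$ gives

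$$\nu\{\|e^{P_\theta/2}-\psi\|\le\eta\}\le C\eta^D\qquad\text{for all }\eta>0.$$

The integral in question is therefore at most $C\int_0^\infty e^{-t}(t/\tau)^{D/2}dt$. ∎

The last property concerns projections on exponential families; compare [1]. Write

$$\phi(t)=e^t-1-t,\qquad \rho(t)=\min(t,t^2).$$

iv°. *For $B\ge0$ there is a constant $A=A(q,B)\ge1$, nondecreasing in $B$, such that the following holds for every window and every measurable $\ell$ with $|\ell|\le B$. The function $H(\theta)=\int e^\ell\phi(P_\theta-\ell)\,d\lambda$ has a minimizer $\theta^*$, and*

$$|\theta^*|\le A,\qquad H(\theta^*+u)-H(\theta^*)\ge\frac{\rho(|u|)}A,\qquad\int e^\ell(P_{\theta^*}-\ell)^2d\lambda\le AH(\theta^*).\tag{3}$$

PROOF. Let the constants depend on $B$ as well. Since $\phi(t)\ge|t|-1$, we have $H(\theta)\ge c|\theta|-C$, while $H(0)\le C$. Hence a minimizer exists and is bounded.

The second derivative of $H$ in direction $u$ is $\int e^{P_\theta}P_u^2\,d\lambda$, which is at least $c|u|^2$ within unit distance of $\theta^*$. This gives the second inequality for $|u|\le1$, and convexity extends it to $|u|>1$. The third holds because $\phi(t)\ge ct^2$ on bounded sets. ∎

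We enlarge $A$ so that also $J(0)^{-1}\le A$ for every window.

**3. The prior and its posterior.** We begin with a device that applies on any sample space.

DEFINITION 1. Let $Q$ be a finite measure on positive functions $g$, and let $Z=\int g$. Suppose $0<\int Z^n\,dQ<\infty$. The *size-biased prior* $\Pi_n$ is the law of $f=g/Z$ when $g$ has law proportional to $Z^n\,dQ$.

LEMMA 1. *Let $X_1,\dots,X_n$ be a sample from $f$, where $f$ has prior $\Pi_n$. The posterior law of $g$ is proportional to $\prod_ig(X_i)\,dQ$, and the marginal density of the sample is proportional to*

$$M=\int\prod_{i=1}^ng(X_i)\,dQ .\tag{4}$$

PROOF. The joint density of $g$ and the sample is proportional to $Z^n\prod_if(X_i)=\prod_ig(X_i)$. ∎

The lemma is useful only if $Q$ makes the posterior simple and also keeps $Z^n$ from driving the prior toward unreasonable densities. We now give such a $Q$ on $\mathscr X=[0,1]^d$.

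For a *resolution* $k\in\{1,2,4,\dots\}$ there are $K=(k+1)^d$ *nodes* $j\in\{0,\dots,k\}^d$. The functions $\chi_j(x)=\omega(kx-j)$ sum to one on $\mathscr X$. In the coordinate $z=kx-j$, the measure $k^d\chi_j(x)\,dx$ on $\mathscr X$ is a window $\lambda_j$ on a box $V_j$. We attach the subscript $j$ to the corresponding objects of Section 2.

Under $Q_{k,q}$, let the $\theta_j$ be independent with laws $\mathscr G_j(0)$ of degree $q$. Put

$$g_j(x)=k^d\exp P_{\theta_j}(kx-j),\qquad g=\prod_jg_j^{\chi_j},\qquad\bar g=\sum_j\chi_jg_j .\tag{5}$$

The function $g$ is positive and infinitely differentiable. The inequality of the arithmetic and geometric means gives

$$Z=\int g\ \le\ S:=\int\bar g=\sum_jS_j(\theta_j).$$

PROPOSITION 1. *The size-biased prior of $Q_{k,q}$ is the law of $f$ under the probability measure proportional to $(Z/S)^n\,dQ_{k,q}$.*

PROOF. By i°, the $S_j$ are independent gamma variables, independent of the $\theta_j'$. Hence $S$ is independent of the collection $(S_j/S,\theta'_j)$. Both $f$ and $Z/S$ are functions of this collection, so the factor $S^n$ has no effect on the law of $f$. ∎

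The ratio $Z/S$ equals one exactly when neighboring $g_j$ agree where their windows overlap. Size-biasing thus acts as a roughness penalty. If the $\chi_j$ were indicators and $q=0$, the penalty would vanish, and the prior would be a Dirichlet histogram for every $n$.

The following bound measures the cost of agreement. The power of $1-a$ in it does not grow with $K$, and this is what eliminates logarithms from the rates.

LEMMA 2. *There is a constant $b_q>0$, depending only on $d$, $\omega$ and $q$, such that for all $k$ and $0\le a<1$,*

$$\int e^{aZ}\,dQ_{k,q}\le e^{b_qK}(1-a)^{-D/2}.$$

PROOF. By monotonicity in $a$, it suffices to treat $a\ge\frac12$. At a point where $\chi_i,\chi_j\ge\kappa$, with $i\ne j$, we have

$$\bar g-g\ge\kappa\left(\sqrt{g_i}-\sqrt{g_j}\right)^2 .\tag{6}$$

Indeed, move weight $\kappa$ from each of $g_i$ and $g_j$ to $\sqrt{g_ig_j}$. This leaves the geometric mean unchanged and lowers the arithmetic mean by the right side of (6).

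Take a rooted spanning tree of the grid of nodes. For each edge $ij$ of the tree, choose a grid cube containing that edge, and let $O_{ij}$ be the concentric cube of half the side. In the coordinate of either endpoint, $O_{ij}$ is an inner cube. Each grid cube is chosen at most $d2^{d-1}$ times, so (6) gives

$$S-Z\ge c\sum_{ij}\int_{O_{ij}}\left(\sqrt{g_i}-\sqrt{g_j}\right)^2dx .$$

For the root $o$ and an inner cube in $V_o$, we also have $S\ge\kappa\|e^{P_{\theta_o}/2}\|^2$. Insert these bounds in

$$\int e^{aZ}\,dQ_{k,q}=\int e^{-a(S-Z)-(1-a)S}\prod_j\frac{\nu(d\theta_j)}{J_j(0)} .$$

Integrate from the leaves toward the root. The factor $k^d$ in (5) cancels the Jacobian of $z=kx-j$. By iii°, each node other than the root contributes at most $C$, whatever the value of its parent. The root contributes at most $C(1-a)^{-D/2}$. ∎

DEFINITION 2. Let $\mathscr Q$ be a nonempty set of degrees, finite or infinite. Fix constants $c_q$ with

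$$c_q\ge2(b_q+D_q^2),\qquad c_q\ge2^qD_q^2A(q,q)^2 .\tag{7}$$

From now on, $\Pi_n$ is the size-biased prior of

$$Q=\sum_{q\in\mathscr Q}\sum_ke^{-c_qK}Q_{k,q}.$$

We call $(k,q)$ the *model*. The measure $Q$ does not depend on $n$. We have not tried to make the constants in (7) small.

To check that $\Pi_n$ exists, use $Z^n\le n!\,a^{-n}e^{aZ}$ with $a=n/(n+1)$. Lemma 2 gives

$$\int Z^n\,dQ_{k,q}\le e\,n!\,e^{b_qK}(n+1)^{D/2}\le n!\,L_n\,e^{b_qK+D^2},\qquad L_n=e^{1+\log^2(n+1)} .$$

Now $D\ge q+1$, $K-1\ge k$, and $\sum_{q\ge0,\,k\ge1}e^{-(q+1)^2k}<1$. Hence (7) yields

$$\sum_{k,q}e^{-c_qK/2}\int Z^n\,dQ_{k,q}\le n!\,L_n .\tag{8}$$

In particular $\int Z^n\,dQ\le n!\,L_n$. Also, $Q$ has mass at most one.

We next describe $Q$ near a given density. Let $\mathscr F(\beta,B)$ be the class of densities $f_0$ on $\mathscr X$ for which $\ell=\log f_0$ has Hölder norm $\|\ell\|_{C^\beta}\le B$. This norm bounds the derivatives of orders $0,\dots,\lceil\beta\rceil-1$, and the Hölder constants, with exponent $\beta-\lceil\beta\rceil+1$, of those of highest order. Put

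$$\varepsilon=\varepsilon_n=n^{-\beta/(2\beta+d)} .$$

We say that $\beta$ is *covered* if $0<\beta\le q+1$ for some $q\in\mathscr Q$. If $\mathscr Q$ is infinite, every $\beta>0$ is covered. Constants $c,C$ may now depend on $\beta$, $B$ and $Q$, but not on $n$, $f_0$ or the model.

Within a model, put $m=n/k^d$ and $\vartheta_j=\theta_j-(\log m,0)$. Let

$$h_j=g_j/n=\exp P_{\vartheta_j}(kx-j),\qquad h=g/n,\qquad\bar h=\bar g/n .$$

On this model,

$$dQ=e^{-c_qK}e^{-n\int\bar h}\,d\mu,\qquad d\mu=\prod_j\frac{m^{D/2}\,\nu(d\vartheta_j)}{J_j(0)} .\tag{9}$$

Let $H_j$ be the function in iv° for the window $\lambda_j$ and for $\ell_j(z)=\ell((z+j)/k)$. Define

$$H=k^{-d}\sum_jH_j(\vartheta_j)=\sum_j\int\chi_jf_0\,\phi(\log h_j-\ell).\tag{10}$$

Since $\log h=\sum_j\chi_j\log h_j$, this equals

$$H=\int\bar h-1-\int f_0(\log h-\ell).\tag{11}$$

With $I(f_0,f)=\int f_0\log(f_0/f)$, it follows that

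$$H=I(f_0,f)+\phi\left(\log\int h\right)+\int(\bar h-h).\tag{12}$$

All three terms on the right are nonnegative.

PROPOSITION 2. *For every $n$, the support of $\Pi_n$ in $L^1$ is the set of all densities on $\mathscr X$. If $\beta$ is covered and $f_0\in\mathscr F(\beta,B)$, then*

$$\Pi_n\{\|\log f-\log f_0\|_\infty\le C\varepsilon\}\ge e^{-Cn\varepsilon^2}.$$

PROOF. In each model the prior of the $\theta_j$ has a positive Lebesgue density. A continuous $\ell$ is the uniform limit of $\sum_j\chi_j\ell(j/k)$ as $k\to\infty$. Positive continuous densities are dense among all densities in $L^1$, and the first assertion follows.

For the second, fix $q\in\mathscr Q$ with $q+1\ge\beta$, and take $n^{1/(2\beta+d)}\le k<2n^{1/(2\beta+d)}$. Then $K\le Cn\varepsilon^2$ and $m^{-1/2}\le C\varepsilon$. Let $P_{\tau_j}$ be the Taylor polynomial of $\ell_j$ at zero of degree $\lceil\beta\rceil-1$. We have $|\tau_j|\le C$, and $|P_{\tau_j}-\ell_j|\le C\varepsilon$ on $V_j$.

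Let $U$ be the part of this model where $|\vartheta_j-\tau_j|\le m^{-1/2}$ for all $j$. In (9), the factor $m^{D/2}$ cancels the volume of each ball up to a constant. Therefore

$$e^{-c_qK}\mu(U)\ge e^{-Cn\varepsilon^2},\qquad\text{and on }U,\quad\|\log h-\ell\|_\infty\le C\varepsilon,\quad H\le C\varepsilon^2 .\tag{13}$$

Normalizing $h$ at most doubles the uniform distance. By (12),

$$Z^ne^{-n\int\bar h}=(n/e)^ne^{n(I(f_0,f)-H)}\ge(n/e)^ne^{-nH}.$$

Thus $\int_UZ^n\,dQ\ge(n/e)^ne^{-Cn\varepsilon^2}$. It remains to divide by $\int Z^n\,dQ\le e\sqrt n\,(n/e)^nL_n$, and to note that $\log(e\sqrt n\,L_n)\le Cn\varepsilon^2$. ∎

This is property (I) in a quantitative form. Property (II) comes next. The fractional share of the sample that belongs to node $j$ is the measure

$$\alpha_j=\sum_{i=1}^n\chi_j(X_i)\,\delta_{kX_i-j}.$$

THEOREM 1. *Under the prior $\Pi_n$, given a sample of size $n$, the posterior probability of the model $(k,q)$ is proportional to*

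$$M_{k,q}=e^{-c_qK}k^{dn}\prod_j\frac{J_j(\alpha_j)}{J_j(0)} .\tag{14}$$

*Given the model and the sample, the $\theta_j$ are independent with laws $\mathscr G_j(\alpha_j)$.*

PROOF. By (5), $\prod_ig(X_i)=k^{dn}\prod_j\exp\int P_{\theta_j}\,d\alpha_j$. Apply Lemma 1 and ii°. The sum $M=\sum M_{k,q}$ is finite for almost every sample, because its integral over $\mathscr X^n$ is $\int Z^n\,dQ$. ∎

Apart from the fixed term coming from $\nu$, the log posterior density at node $j$ is

$$\sum_i\chi_j(X_i)\log g_j(X_i)-\int\chi_jg_j+\text{constant}.$$

This is the local log likelihood of [12] and [17].

For $q=0$, put $n_j=\sum_i\chi_j(X_i)$ and $v_j=\int\chi_j$. Given $k$, a posterior draw is $f\propto\prod_j(p_j/v_j)^{\chi_j}$, where $(p_j)$ is Dirichlet with parameter $(n_j+\frac12)$. The weights are

$$M_{k,0}=e^{-c_0K}\prod_j\frac{\Gamma(n_j+\frac12)}{\sqrt\pi\,v_j^{n_j}} .\tag{15}$$

**4. The rate of convergence.** Let $X_1,\dots,X_n$ now be a sample from a density $f_0$. We say that an event holds *with high posterior probability* if the expectation of its posterior probability under $\Pi_n$ tends to one, uniformly over $f_0\in\mathscr F(\beta,B)$.

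THEOREM 2. *Let $d\ge1$, let $\beta$ be covered, and let $B>0$. There is a constant $C$ such that, for every sequence $r_n\to\infty$, with high posterior probability*

$$c_qK\le Cn\varepsilon_n^2\qquad\text{and}\qquad I(f_0,f)\le H\le r_n\,n^{-2\beta/(2\beta+d)} .$$

*In particular, when all degrees are allowed, the one sequence of priors $\Pi_n$ attains this rate for every $\beta>0$ and every $B$.*

The Hellinger and $L^1$ distances are consequently of order $n^{-\beta/(2\beta+d)}$. These are the minimax rates; see [24].

PROOF. Write $\mathbb G(v)=\sum_iv(X_i)-n\int vf_0$. The posterior is proportional to the measure

$$d\Lambda=(e/n)^n\prod_i\frac{g(X_i)}{f_0(X_i)}\,dQ=e^{-c_qK}\exp\{\mathbb G(\log h-\ell)-nH\}\,d\mu,\tag{16}$$

where the second form follows from (9) and (11). We bound its total mass $|\Lambda|$ from below, discard the large models, and then use the product form on the others. All estimates are uniform in $f_0$.

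*The total mass.* Restrict (16) to the set $U$ of (13) and apply Jensen's inequality. This gives

$$\log|\Lambda|\ge-Cn\varepsilon^2+\mathbb G(\bar v),$$

where $\bar v$ is the $\mu$-average of $\log h-\ell$ over $U$. The function $\bar v$ is nonrandom and bounded by $C\varepsilon$, so $\mathbb G(\bar v)$ has variance at most $Cn\varepsilon^2$. Since $n\varepsilon^2\to\infty$, there is a constant $C_1$ such that, with probability tending to one,

$$|\Lambda|\ge e^{-C_1n\varepsilon^2}.\tag{17}$$

*The large models.* Put $C_2=2C_1+2$, and let $\mathscr M$ be the set of models with $c_qK\le C_2n\varepsilon^2$. The expectation of $\prod_ig(X_i)/f_0(X_i)$ is $Z^n$. Hence (8) gives

$$\mathscr E\Lambda(\mathscr M^c)\le e\sqrt n\,L_n\,e^{-(C_1+1)n\varepsilon^2}.$$

By Markov's inequality and (17), the model lies in $\mathscr M$ with high posterior probability.

*Uniform control on $\mathscr M$.* Write $A=A(q,B)$. Only finitely many degrees are smaller than $B$, so (7) implies $c_q\ge c\,2^q(DA)^2$ for all $q\in\mathscr Q$. For fixed $q$, the sum of $K$ over the models in $\mathscr M$ is at most $2^{d+1}$ times its largest term. Also $m\ge n/K$. Therefore

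$$\sum_{\mathscr M}(DA)^2K\le Cn\varepsilon^2,\qquad m\ge c\,(DA)^2\varepsilon^{-2}\quad\text{on }\mathscr M.\tag{18}$$

Define $\xi_j\in\mathbb R^D$ by $\xi_j\cdot u=\mathbb G(\chi_jP_u(k\,\cdot-j))$, and put $\zeta_j=|\xi_j|+D/2$. Each coordinate of $\xi_j$ is a sum of independent centered variables bounded by two, with total variance at most $e^Bm$. By Bernstein's inequality and (18), its absolute value exceeds $m/(8A\sqrt D)$ with probability at most

$$2\exp\{-cm/(A^2D)\}\le2\exp(-c\varepsilon^{-2}).$$

By (18), the models of $\mathscr M$ have at most $Cn$ such coordinates in all. For large $n$ they also satisfy $D/2\le m/(8A)$ and $m\ge4A$. Thus, with probability tending to one,

$$\zeta_j\le m/(4A)\qquad\text{for every node of every model in }\mathscr M.\tag{19}$$

*The integral at one node.* Assume (19). Let $\vartheta_j^*$ minimize $H_j$, and write $\vartheta_j=\vartheta_j^*+u$. Considering $|u|\le1$ and $|u|>1$ separately, we find

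$$\zeta_j|u|\le\frac m{4A}\rho(|u|)+\frac{A\zeta_j^2}m .$$

The density of $\nu$ at $\vartheta_j$ is at most $e^{DA/2+D|u|/2}$. So (3) gives

$$\int e^{\xi_j\cdot u-\frac m2[H_j(\vartheta_j)-H_j(\vartheta_j^*)]}\,\frac{m^{D/2}\nu(d\vartheta_j)}{J_j(0)}\le Ae^{DA/2+A\zeta_j^2/m}\;m^{D/2}\int e^{-m\rho(|u|)/(4A)}\,du .$$

Substitute $u=(4A/m)^{1/2}w$. Since $m\ge4A$, we have $m\rho(|u|)/(4A)\ge\rho(|w|)\ge|w|-1$. Also $\int e^{-|w|}dw\le(2\sqrt D)^D$. The right side is therefore at most

$$Ae^{1+DA/2+A\zeta_j^2/m}(4\sqrt{AD})^D\le\exp\{5(DA)^2+A\zeta_j^2/m\}.\tag{20}$$

No power of $m$ remains.

*The product over nodes.* Let $v^*$ and $H^*$ be the values of $\log h-\ell$ and $H$ when every $\vartheta_j=\vartheta_j^*$. Multiplying the bounds (20), we obtain for each model in $\mathscr M$

$$\int_{(k,q)}e^{nH/2}\,d\Lambda\le e^{-c_qK}e^{T_{k,q}},$$

where

$$T_{k,q}=\left[\mathbb G(v^*)-\tfrac12nH^*\right]_++5(DA)^2K+\frac Am\sum_j\zeta_j^2 .$$

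Convexity of the square and the last inequality of (3) give $\int f_0(v^*)^2\le AH^*$. Since $[x-a]_+\le x^2/(4a)$ for $a>0$, the first term of $T_{k,q}$ has expectation at most $A/2$. If $H^*=0$, that term vanishes almost surely. Moreover $\mathscr E\zeta_j^2\le2De^Bm+D^2/2$. Hence $\mathscr ET_{k,q}\le C(DA)^2K$.

By (18), the nonnegative variable $T=\sum_{\mathscr M}T_{k,q}$ has expectation at most $Cn\varepsilon^2$. The weights $e^{-c_qK}$ sum to at most one. Thus, when (17) and (19) hold, the posterior probability that the model is in $\mathscr M$ and $H>r_n\varepsilon^2$ is at most

$$\exp\left(T+C_1n\varepsilon^2-\tfrac12r_nn\varepsilon^2\right).$$

This tends to zero in probability, by Markov's inequality. Finally, $I(f_0,f)\le H$ by (12). ∎

For later use, we note that (12) and Pinsker's inequality give

$$\|h-f_0\|_1+\|\bar h-f_0\|_1\le C\sqrt H\qquad\text{when }H\le1.\tag{21}$$

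The theorem also bounds the work needed. Under its assumptions, omitting the models with $K>n$ changes the posterior by a total variation distance that tends to zero in probability. If $\mathscr Q$ is finite, there remain $O(\log n)$ models with $O(n)$ nodes in all. An observation affects at most $2^d$ nodes of each model. The truncated posterior is thus found from $O(n\log n)$ operations and $O(n)$ integrals $J_j$ of bounded dimension.

LEMMA 3. *If $\mathscr Q$ is finite and $\beta$ is covered, there is a constant $A_0$ such that $\max_j|\vartheta_j|\le A_0$ with high posterior probability.*

PROOF. Assume (19), and fix a model in $\mathscr M$. The posterior of $\vartheta_j=\vartheta_j^*+u$ is proportional to

$$\exp\{\xi_j\cdot u-m[H_j(\vartheta_j)-H_j(\vartheta_j^*)]\}\,\nu(d\vartheta_j).$$

By (3) and (19), the mass of $\{|u|>1\}$ is at most $Ce^{-m/(2A)}$. On $\{|u|\le1/m\}$ the density is bounded below, so the total mass is at least $cm^{-D}$. There are at most $Cn$ nodes, and $c\varepsilon^{-2}\le m\le n$. A union bound shows that $\max_j|\vartheta_j-\vartheta_j^*|\le1$ with high posterior probability. Take $A_0=1+\max_{q\in\mathscr Q}A(q,B)$. ∎

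**5. A fixed prior for Poisson sampling.** Suppose the observations are the points of a Poisson process on $\mathscr X$ with intensity $ag$, where $0<a<1$. Give $(a,g)$ the prior proportional to

$$e^{-1/(1-a)}\,e^{aZ}\,da\,dQ .\tag{22}$$

This prior involves neither the number of points nor its true expectation.

THEOREM 3. *The prior (22) is proper. Given only that there are $n$ points, $f=g/Z$ has law $\Pi_n$. Given the points themselves, $g$ has the posterior of Theorem 1, and $a$ is independent of $g$ with density proportional to $a^ne^{-1/(1-a)}$.*

*If the true intensity is $tf_0$, where $f_0\in\mathscr F(\beta,B)$ and $\beta$ is covered, then as $t\to\infty$ the posterior probability of*

$$\|ag/t-f_0\|_1\le r_t\,t^{-\beta/(2\beta+d)}$$

*tends to one in probability, for every $r_t\to\infty$.*

PROOF. We have

$$a^ne^{-1/(1-a)}\le e^{-n(1-a)-1/(1-a)}\le e^{-2\sqrt n}.$$

Expanding $e^{aZ}$ and using (8), we see that the mass of (22) is at most $\sum_{n\ge0}e^{-2\sqrt n}L_n<\infty$.

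The probability of $n$ points is $e^{-aZ}(aZ)^n/n!$, and the likelihood of the points is $e^{-aZ}a^n\prod_ig(X_i)$. Multiplying each by (22) gives the assertions about the conditional laws.

Consider the measure $a^ne^{-1/(1-a)}da$ for $n\ge4$. It gives mass at most $e^{-5\sqrt n}$ to $\{1-a>5n^{-1/2}\}$. It gives mass at least $\frac12n^{-1/2}e^{-4\sqrt n}$ to $\{\frac12n^{-1/2}\le1-a\le n^{-1/2}\}$. Hence $1-a\le5n^{-1/2}$ with posterior probability tending to one.

Under the true intensity, $n/t=1+O_P(t^{-1/2})$, and given $n$ the points are a sample from $f_0$. Since $ag/t=a(n/t)h$, the rate follows from Theorem 2 and (21). ∎

**6. Applications.** In (a), (b) and (c), the prior is $\Pi_n$ of Definition 2. The true density lies in $\mathscr F(\beta,B)$, with $\beta$ covered.

(a) *Estimation of derivatives.* A rough random function could be made infinitely differentiable by rounding its jumps over very short distances, but its derivatives would then estimate nothing. The smoothness of our posterior is of a stronger kind.

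*Let $\mathscr Q$ be finite, and let $\gamma$ be a multi-index with $1\le|\gamma|<\beta$. For every $r_n\to\infty$, with high posterior probability*

$$\|\partial^\gamma\log f-\partial^\gamma\log f_0\|_2\le r_n\,n^{-(\beta-|\gamma|)/(2\beta+d)} .$$

To prove this, put $E_j=\omega\cdot(P_{\vartheta_j}-\ell_j)$ on $V_j$, so that $\log h-\ell=\sum_jE_j(kx-j)$. Let $\delta_j$ be the norm of $P_{\vartheta_j}-\ell_j$ in $L^2(\lambda_j)$. On the event of Lemma 3, we have $k^{-d}\sum_j\delta_j^2\le CH$.

The function $\ell_j$ differs from its Taylor polynomial by at most $Ck^{-\beta}$ in $C^\beta(V_j)$. Since norms on polynomials of bounded degree are equivalent,

$$\|E_j\|_2\le\delta_j,\qquad\|E_j\|_{C^\beta}\le C(\delta_j+k^{-\beta}).$$

For $s\ge1$ we have the interpolation inequality

$$\|\partial^\gamma E_j\|_2\le C\left(s^{|\gamma|}\|E_j\|_2+s^{|\gamma|-\beta}\|E_j\|_{C^\beta}\right).$$

It is obtained by cutting $V_j$ into cubes of side $1/\lceil s\rceil$ and using Taylor approximation and equivalence of norms on each.

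By Theorem 2, with high posterior probability $k\le k_*=Cn^{1/(2\beta+d)}$. Taking $s=k_*/k$ gives

$$k^{|\gamma|}\|\partial^\gamma E_j\|_2\le Ck_*^{|\gamma|}(\delta_j+\varepsilon).$$

At most $2^d$ windows overlap, and $\log f-\log h$ is constant. Summing over $j$ therefore yields

$$\|\partial^\gamma(\log f-\ell)\|_2^2\le Ck_*^{2|\gamma|}(H+\varepsilon^2).$$

Theorem 2 completes the proof.

(b) *Estimation of moments.* *Let $\mathscr Q$ be finite, let $\beta>d/2$, and let $\psi$ be a polynomial of degree at most $\min\mathscr Q$. For fixed $f_0$, the posterior law of*

$$\sqrt n\left(\int\psi f-\frac1n\sum_i\psi(X_i)\right)\tag{23}$$

*converges weakly, in probability, to the normal law with mean zero and variance $\sigma^2=\operatorname{Var}\psi(X_1)$.*

This is the limit obtained under a Dirichlet process prior. When $\min\mathscr Q\ge2$ it covers means and, by the delta method, variances and covariances.

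We use the change of variables of Castillo and Rousseau [4]. Assume without loss of generality that $\int\psi f_0=0$, and put

$$Y=\sqrt n\left(\int\psi\bar h-\frac1n\sum_i\psi(X_i)\right).$$

Let $G$ be the event that the model is in $\mathscr M$, that $\max_j|\vartheta_j|\le A_0+1$, and that $\|\bar h-f_0\|_1\le2\sqrt\varepsilon$.

Fix a real $t$. Multiplying every $h_j$ by $e^{t\psi/\sqrt n}$ translates each $\vartheta_j$ by a vector of length $O(n^{-1/2})$. On $G$, this multiplies the posterior density by

$$\exp\left\{\frac t{\sqrt n}\sum_i\psi(X_i)-n\int\bar h\,(e^{t\psi/\sqrt n}-1)+O(K/\sqrt n)\right\}=\exp\{-tY-\tfrac12t^2\sigma^2+o(1)\}.$$

The term $O(K/\sqrt n)$ comes from $\nu$. It tends to zero because $K\le Cn\varepsilon^2$ and $\beta>d/2$. The error $o(1)$ is uniform on $G$.

For large $n$, the translate of $G$ contains the event defined like $G$ with $A_0$ and $\sqrt\varepsilon$ in place of $A_0+1$ and $2\sqrt\varepsilon$. That event has high posterior probability, by Theorem 2, Lemma 3 and (21). Hence the posterior expectation of $1_Ge^{-tY}$ tends in probability to $e^{t^2\sigma^2/2}$ for every $t$. It follows that $Y$ has the stated normal limit.

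Finally, (12) gives $\int\psi f=(\int\psi\bar h+O(H))/\int h$. Here $\sqrt nH\to0$ and $\int h\to1$ in probability, while $\sqrt n\int\psi\bar h$ is bounded in probability. So (23) differs from $Y$ by a term that tends to zero in probability.

(c) *Goodness of fit.* Consider testing that the density is uniform. With a Dirichlet process on the alternative, Ferguson found a Bayes rule that looks only for ties. With $\Pi_n$ on the alternative, the Bayes rules reject for large values of $M=\sum M_{k,q}$, given by (14). For $\mathscr Q=\{0\}$, this is the sum of the gamma products (15).

Under uniformity, $\mathscr EM=\int Z^n\,dQ\le n!\,L_n$. Thus the Bayes rule that rejects when

$$M\ge n!\,L_n/p$$

has level at most $p$ for every $n$. *For fixed $p$, its power tends to one along any sequence of alternatives in $\mathscr F(\beta,B)$ with $I(f_0,1)/\varepsilon_n^2\to\infty$.*

Indeed, $M=(n/e)^n|\Lambda|\prod_if_0(X_i)$. By (17), with probability tending to one,

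$$\log\frac M{n!\,L_n}\ge\sum_i\ell(X_i)-Cn\varepsilon^2 .$$

The sum has mean $nI(f_0,1)$. Its variance is at most $CnI(f_0,1)$, since $I(f_0,1)=\int f_0\,\phi(-\ell)$ and $\ell$ is bounded. Chebyshev's inequality gives the assertion. We do not claim that this separation rate is optimal for testing.

(d) *Estimation of a shift.* Definition 1 is useful with other choices of $Q$. On the real line, let $Q$ be the law of

$$g(x)=\exp\{W(x)-(n/2+\delta)|x|\},$$

where $W$ is a two-sided standard Brownian motion and $0<\delta<1/(2n)$. The variance of $\sum_iW(x_i)$ is $n\sum_i|x_i|-\sum_{i<j}|x_i-x_j|$. Hence

$$\int\prod_ig(x_i)\,dQ=\exp\Big\{-\tfrac12\sum_{i<j}|x_i-x_j|-\delta\sum_i|x_i|\Big\}.$$

This is integrable over $\mathbb R^n$. The size-biased prior therefore exists, and it selects positive continuous densities.

Let the $X_i$ have density $f$ and the $Y_j$ have density $f(\cdot-\Delta)$, with $n$ independent observations in all. Give $f$ this prior and $\Delta$ a flat prior. By Lemma 1, the posterior density of $\Delta$ is proportional to

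$$\exp\Big\{-\tfrac12\sum_{i,j}|Y_j-X_i-\Delta|-\delta\sum_j|Y_j-\Delta|\Big\}.$$

Outside the interval of medians of the differences $Y_j-X_i$, the first term in the exponent has slope at least $\frac12$ in absolute value. The slope of the second is less than $\frac12$ in absolute value. Every posterior mode is therefore a median of the differences, that is, a Hodges–Lehmann estimate [13].
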